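# Tracing at Every False-Positive Rate in $\ell_p$ Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that no test with false-positive rate $\xi$ can trace more than $m$ of a learner's $n$ training samples. For stochastic convex optimization in $\ell_p^d$ with $p\in[1,2]$, we determine the best excess risk of such a learner up to universal constants. The result holds for all $d$ and $n$, and whenever $m\ge\max\{1,2n\xi\}$.

This improves the traceability theorems of Voitovych, Haghifam, Attias, Dziugaite, Livni and Roy in two ways. First, for every $p\in[1,\infty)$, the factor $\sqrt{\log(1/\xi)}$ in their risk threshold is replaced by $\log(m/(n\xi))/\sqrt{\log(1/\xi)}$, which can be smaller by a factor of order $\log n$. Second, for $p=1$ their optimal recall bound requires risk below $d^{0.49}/n$. We find the optimal recall throughout the remaining range, where it can be a vanishing fraction of the sample complexity. The main tool is a two-level fingerprinting lemma for clustered data.

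## 1 Introduction

A tracer sees a trained model and a candidate point, and must decide whether the point was used for training. Its *soundness* $\xi$ bounds the probability of accusing a fresh point. Its *recall* $m$ is the expected number of the $n$ training points that it accuses. Guessing at random gives recall $n\xi$, so the strength of an accusation is measured by the odds $m/(n\xi)$.

Dwork et al. [DSS+15] showed that accurate mean estimators in high dimension can be traced. Attias et al. [ADH+24] proved an analogue for Euclidean stochastic convex optimization (SCO), and Voitovych et al. [VHA+25] extended it to $\ell_p$ geometry. For $p\le 2$, they force recall $\Omega(\alpha^{-2})$ on every learner with excess risk
$$\alpha\lesssim \frac{\sqrt d}{n\sqrt{\log(1/\xi)}} .$$
They ask for the exact tradeoff between recall and risk.

Their results leave two gaps. Differentially private (DP) learners attain risk of order $\sqrt{d\log(1/\delta)}/n$, with the logarithm in the numerator, whereas the tracing threshold has it in the denominator. Also, when $p$ is close to $1$, the sample complexity exceeds $\alpha^{-2}$ by a factor of up to $\log d$. They recover this factor only for $p=1$, and only when the risk is polynomially below the threshold.

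### 1.1 Contributions

Let $q=p/(p-1)$ and $Q=\min\{q,\log(ed)\}$. Our bounds are expressed through
$$\tau=\frac{\log\big(m/(n\xi)\big)}{\sqrt{\log(1/\xi)}},\qquad H=\frac{dm}{n^2\tau^2}. \tag{1}$$
For $p\in[1,2]$, Theorem 2.3 shows that the minimax risk of learners with recall at most $m$ is of order
$$\min\left\{1,\ \sqrt{\frac Qn}+\sqrt{\frac{\min\{q,\log(1+H)\}}{m}}\right\}. \tag{2}$$

**The threshold, for $p\in[1,\infty)$.** Theorem 2.5 replaces $\sqrt{\log(1/\xi)}$ by $\tau$ in the thresholds of [VHA+25]. We always have $\tau\le\sqrt{\log(1/\xi)}$. At fixed odds, such as $100$ to $1$, we have $\tau\asymp1/\sqrt{\log(1/\xi)}$, so the logarithm moves to the numerator.

For example, fix $p\in(1,2]$ and let $n^{-0.49}\le\alpha\le c$. Then $\Omega(\alpha^{-2})$ samples can be traced at these odds as soon as $\alpha\lesssim\sqrt{d\log n}/n$. Up to a constant, this is the risk attained by DP learners with constant $\varepsilon$ and $\delta=n^{-2}$ [GLL+23]. At the same $\xi$, the earlier theorem needs a risk that is smaller by a factor of order $\log n$.

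**The recall, for $p\in[1,2]$.** Corollary 2.4 inverts (2) and gives the optimal recall. For $p=1$, it is of order $\log(d)/\alpha^2$ only when $\alpha$ is below the threshold by a power of $d$. The polynomial loss in [VHA+25, Thm. 2.6] is therefore necessary for its conclusion.

| Result | $p$ | Recall | Largest $\alpha$ |
|---|---|---|---|
| [VHA+25, Thm. 2.5] | $[1,2)$ | $\alpha^{-2}$ | $\sqrt d/(n\sqrt{\log(1/\xi)})$ |
| [VHA+25, Thm. 2.6] | $1$ | $\alpha^{-2}\log d$ | $d^{0.49}/(n\sqrt{\log(1/\xi)})$ |
| Theorem 2.3 (tight) | $[1,2]$ | $\alpha^{-2}\min\{q,\log\frac{d}{(n\alpha\tau)^2}\}$ | $\sqrt d/(n\tau)$ |
| [VHA+25, Thm. 2.7] | $[2,\infty)$ | $(c/\alpha)^p$ | $(d/(n^2\log(1/\xi)))^{1/p}$ |
| Theorem 2.5 | $[2,\infty)$ | $(c/\alpha)^p$ | $(d/(n^2\tau^2))^{1/p}$ |

*Table 1. Comparison up to constants, with $\tau$ evaluated at the stated recall.*

For $p>2$ we improve the threshold but do not prove a converse for it. We do not treat odds below $2$.

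### 1.2 Technical contributions

The lower bounds come from a *two-level fingerprinting lemma*. Samples are scattered around cluster centers, and the centers are scattered around an unknown mean. One tracer limits how many centers can be correlated with the output. A second limits how large those correlations can be. Both use i.i.d. data and a recall bound at the single soundness level $\xi$.

The upper bound comes from a mirror descent method with two sources of gradients. Where a coordinate of the iterate is small, the method uses a few unprotected samples. Where it is large, the method uses a noisy average over many samples.

### 1.3 Related work

The closest work is [VHA+25], whose definitions we adopt. Our treatment of the traced samples follows their second-moment argument, which builds on [BUV14, DSS+15, ADH+24]. We also take from them the use of sparse gradients for $p>2$ and of selection problems [SU17] for $p=1$. When $p=1$ and $\xi\le n^{-2}$, retuning their construction would give our lower bound. The new part in that case is the matching learner.

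Steinke and Ullman [SU16] obtained the factor $\sqrt{\log(1/\delta)}$ in DP lower bounds by duplicating records and applying group privacy. Our clusters start from this idea. Their argument needs worst-case privacy with $\delta\le n^{-1-\Omega(1)}$, while a recall bound concerns only i.i.d. data and corresponds to $\delta=m/n\ge1/n$. The quantity $\tau$ is essentially the separation parameter of Gaussian DP [DRS22].

Our learner is related to private learning with public data. In the Euclidean case, combining the two kinds of data does not improve the rate beyond logarithmic factors [LLHR24, UMB+24]. We use iterative localization [FKT20, AFKT21], uniform stability [BE02], and a regularizer with a log-barrier component, a device from bandit algorithms [BCL18].

Later work studies tracers with limited knowledge of the distribution [HSU25], reconstruction in SCO [LD26], and memorization measured by mutual information [FLT26]. The last of these also passes Gaussian observations through a bounded map to obtain selection lower bounds.

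## 2 Problem Setup and Main Results

Logarithms are natural. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to universal constants, which in particular do not depend on $p$. We write $\wedge$ and $\vee$ for minimum and maximum.

**Definition 2.1 (Problems and learners).** The class $\mathcal L_p^d$ consists of triples $(\Theta,\mathcal Z,f)$, where $\Theta$ is a closed convex subset of the unit ball of $\ell_p^d$ and each $f(\cdot,z)$ is convex and $1$-Lipschitz in $\ell_p$. Put $F_{\mathcal D}(\theta)=\mathbb E_{Z\sim\mathcal D}f(\theta,Z)$. A randomized map $\mathcal A:\mathcal Z^n\to\Theta$ is an *$\alpha$-learner*, for $\alpha>0$, if every $\mathcal D$ satisfies
$$\mathbb E_{S\sim\mathcal D^{\otimes n}}F_{\mathcal D}(\mathcal A(S))-\min_\Theta F_{\mathcal D}\le\alpha.$$

### 2.1 Tracing

**Definition 2.2 (Recall).** A *tracer* is a distribution $\mathcal D$ together with a test $\varphi:\Theta\times\mathcal Z\to\{0,1\}$. Draw $Z_0,\dots,Z_n$ i.i.d. from $\mathcal D$ and let $\hat\theta=\mathcal A(Z_1,\dots,Z_n)$. The tracer is *$\xi$-sound* if $\mathbb E\varphi(\hat\theta,Z_0)\le\xi$. Its *recall* is $\mathbb E\sum_{i=1}^n\varphi(\hat\theta,Z_i)$. We write $\mathrm{Rec}_\xi(\mathcal A)$ for the supremum of the recall over $\xi$-sound tracers.

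If $\mathrm{Rec}_\xi(\mathcal A)>m$, then $\mathcal A$ is $(\xi,m)$-traceable in the sense of [VHA+25]. We call $(m,\xi)$ *admissible* if $1\le m\le n$ and $0<\xi\le m/(2n)$. The minimax risk under a recall constraint is
$$\alpha_{\mathsf{tr}}=\sup_{\mathcal P\in\mathcal L_p^d}\ \inf\{\alpha:\ \mathcal P\text{ has an $\alpha$-learner $\mathcal A$ with }\mathrm{Rec}_\xi(\mathcal A)\le m\}.$$

### 2.2 Main results

#### 2.2.1 The tradeoff for $p\in[1,2]$

**Theorem 2.3.** *For all $p\in[1,2]$, all $d,n\in\mathbb N$ and all admissible $(m,\xi)$,*
$$\alpha_{\mathsf{tr}}\asymp 1\wedge\left(\sqrt{\frac Qn}+\sqrt{\frac{q\wedge\log(1+H)}{m}}\right).$$

For small $\xi$, the formula is easily solved for $m$.

**Corollary 2.4.** *Let $p\in[1,2]$, $n\ge2$ and $\xi\le n^{-2}$. Suppose that*
$$C\sqrt{Q/n}\le\alpha\le c\left(1\wedge\frac{\sqrt d}{n\sqrt{\log(1/\xi)}}\right),\qquad\text{and put}\quad m^\star=\frac1{\alpha^2}\left(q\wedge\log\frac{d}{n^2\alpha^2\log(1/\xi)}\right).$$
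*On some problem in $\mathcal L_p^d$, every $\alpha$-learner has $\mathrm{Rec}_\xi\gtrsim m^\star$. On every problem in $\mathcal L_p^d$, some $\alpha$-learner has $\mathrm{Rec}_\xi\lesssim m^\star$.*

For instance, take $p=1$, $d=\lceil n\log^{10}n\rceil$, $\xi=n^{-2}$ and $\alpha=C\sqrt{Q/n}$. This risk is statistically optimal and far below the DP rate, which is at least of order $\sqrt d/n$. The optimal recall is nevertheless only $\Theta(n\log\log n/\log n)$.

#### 2.2.2 The threshold for every $p$

**Theorem 2.5.** *Let $p\in[1,\infty)$, and let $(m,\xi)$ be admissible with $H\ge1$. There is a problem in $\mathcal L_p^d$ on which every $\alpha$-learner with $\alpha\le c\,m^{-1/(p\vee2)}$ is $(\xi,m)$-traceable.*

With $m=(c/\alpha)^{p\vee2}$, the condition $H\ge1$ reads
$$\alpha\le c\left(\frac{d\,\log(1/\xi)}{n^2\log^2(m/(n\xi))}\right)^{1/(p\vee2)}.$$

#### 2.2.3 A consequence for private learning

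The factor $\sqrt{\log(1/\delta)}$ in the cost of privacy persists beyond $\delta=1/n$.

**Corollary 2.6.** *Let $p\in[1,2]$ and $1/(4n)\le\delta\le1/4$. On some problem in $\mathcal L_p^d$, every $(1,\delta)$-DP $\alpha$-learner satisfies*
$$\alpha\gtrsim\frac1{\sqrt{n\delta}}\wedge\frac{\sqrt{d\log(1/\delta)}}{n}.$$

## 3 Overview of the Proof

Fix an admissible pair $(m,\xi)$ and put
$$A=\log\frac{m}{n\xi}\ge\log2,\qquad\lambda=\sqrt{2\log(1/\xi)}\ge1.$$
In a standard fingerprinting argument, accuracy forces a sum of $n$ scores to be large, while each untraced sample contributes at most $\lambda$. We arrange the data in clusters of about $K\asymp\log(1/\xi)/A$ samples and assign one score to each cluster. The untraced contribution then falls from $n\lambda$ to $n\lambda/K\asymp n\tau$.

### 3.1 Hard problems

Fix positive integers $B,s,D$ with $BsD\le d$, and put $L=\log(eD)$. Arrange $BsD$ coordinates into $B$ *groups*, each made of $s$ *blocks* of size $D$. Let $\mathcal X$ be the set of vectors in which every block has $\ell_1$ norm at most $1$. Write $x_g\in\mathbb R^{sD}$ for the restriction of $x$ to group $g$, so that $\|x_g\|_2\le\sqrt s$.

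The problem $\mathcal P_{B,s,D}$ has parameters $\theta=(Bs)^{-1/p}x$ with $x\in\mathcal X$, padded with zeros. A data point is a triple $z=(a,y,t)$, consisting of a label $a\in\{0,1,2,\dots\}$, a vector $y\in\mathbb R^{sD}$ and a tag $t\in[0,1)$. Let $g(a)\in[B]$ be congruent to $a$ modulo $B$. The loss is
$$f(\theta,z)=-(sD)^{-1/q}\,\langle\theta_{g(a)},\sin y\rangle,$$
with the sine applied coordinatewise. Since $\|\theta\|_p\le1$ and the gradient has $\ell_q$ norm at most $1$, this problem is in $\mathcal L_p^d$. We write $\hat x\in\mathcal X$ for the rescaled output of a learner.

### 3.2 The two-level fingerprinting lemma

**Definition 3.1 (Clustered prior).** Fix $\sigma>0$ and positive integers $K,M$ with $\gamma:=KBM/n\le1$. Draw $\mu\sim N(0,\sigma^2I_{BsD})$. Independently for each *cluster* $a\in[BM]$, draw a center $U_a\sim N(\mu_{g(a)},I)$ and toss a fair coin. According to the coin, the cluster is either

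- *full*, with intensity $v_a=1$, or
- *faint*, with intensity $v_a\sim\mathrm{Beta}(1,b)$, where $b=4Ke^A$.

These parameters define a distribution $\mathcal D$ as follows. Each label $a\in[BM]$ has probability $K/n$, and label $0$ has the remaining probability. Given $a\ge1$, we draw $y\sim N(U_a,I)$ with probability $v_a$. In all other cases $y=0$. The tag is uniform and independent of $(a,y)$.

The *score* of cluster $a$ is
$$X_a=s^{-1/2}\langle\hat x_{g(a)},\,U_a-\mu_{g(a)}\rangle.$$
We call the cluster *flagged* if $X_a>\lambda$.

**Lemma 3.2 (Two-level fingerprinting).** *Suppose that $K=1$ or $BM\ge me^{14KA}$. Under the clustered prior, every algorithm with $\mathrm{Rec}_\xi\le m$ satisfies*
$$\frac{\mathbb E\langle\hat x,\mu\rangle}{\sigma^2\sqrt s}=\mathbb E\sum_aX_a\le9BM\lambda+\sqrt{2mBsL}.$$

A flag on a full cluster says little about membership, because fresh points come from that cluster too. A flag on a faint cluster does reveal membership, so only $O(m)$ faint clusters can be flagged. With probability $e^{-O(KA)}$, a faint cluster looks exactly like a full one. Hence only about $me^{O(KA)}$ full clusters of typical size can be flagged.

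This is a small fraction of the clusters, but it can far exceed the sample complexity. If samples were exact copies of their centers, the flagged clusters could account for all of the learner's accuracy. The second level of noise rules this out. Once the score of a cluster is much larger than $K\lambda$, one of its members can be traced individually. Appendix B gives the proof.

### 3.3 From scores to excess risk

Accuracy gives a lower bound on $\mathbb E\langle\hat x,\mu\rangle$. In Appendix C we compare it with Lemma 3.2 and obtain the following.

**Theorem 3.3.** *Let $p\in[1,\infty)$, let $\mathcal A$ be an $\alpha$-learner for $\mathcal P_{B,s,D}$, and put $\bar\alpha=B^{1/p}D^{1/q}\alpha$.*

1. *We have $\bar\alpha\gtrsim1\wedge\sqrt{LB/n}$.*
2. *If $\mathrm{Rec}_\xi(\mathcal A)\le m$ and $LB\le m$, then*
$$\bar\alpha\gtrsim\sqrt{\frac{LB}m}\wedge\frac{LB\sqrt s}{n\tau}.$$

We use $B=1$ when $p\le2$, and $D=1$ when $p>2$.

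### 3.4 The matching learner

Rescale the domain by $d^{1/p}$, and call a coordinate large if its magnitude is at least about $\Gamma$. Our regularizer has extra curvature on the small coordinates. There, gradients from single samples cost a factor $\log(e\Gamma)$ in place of $\log(ed)$. On the large coordinates, its log-barrier component reduces the effective dimension of the added noise to $d/\Gamma$.

Let $\mathsf D_\kappa$ denote the Rényi divergence of order $\kappa$. Appendix D proves the following.

**Theorem 3.4.** *Let $p\in[1,2]$, $\Gamma\ge1$ and $\rho,m>0$, and put*
$$\mathcal E=\frac Qn+\mathbf 1\{\Gamma>1\}\frac{Q\wedge\log(e\Gamma)}m+\frac d{n^2\rho\Gamma}.$$
*Every problem in $\mathcal L_p^d$ has a $C\sqrt{\mathcal E}$-learner with the following property. A data-independent part $\omega$ of its randomness determines a set $I(\omega)\subseteq[n]$ with $\mathbb E|I(\omega)|\le m/4$. Given $\omega$, its output laws on two datasets that differ only at one index outside $I(\omega)$ satisfy $\mathsf D_\kappa\le\kappa\rho$ for all $\kappa>1$.*

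The choice $\rho=\tau^2/16$ and $\Gamma=H\vee1$ gives the upper bound in Theorem 2.3. Appendix E completes the proofs of the main results.

## A Additional preliminaries

We use three standard facts. See [Ver18] for the first two and [Mir17] for the third.

**(F1)** If $\mu\sim N(0,\sigma^2I_D)$ and $L=\log(eD)$, then $\mathbb E\|\mu\|_\infty\ge c\sigma\sqrt L$ and $\mathbb E\|\mu\|_\infty^3\le C(\sigma\sqrt L)^3$.

**(F2)** Suppose that $W_1,\dots,W_N$ satisfy $\mathbb Ee^{tW_i}\le e^{t^2\sigma^2/2}$ for all real $t$. Then, for $t\geq 0$,
$$\Pr(W_i>t\sigma)\le e^{-t^2/2},\qquad\mathbb E\max_i|W_i|\le\sigma\sqrt{2\log(2N)},\qquad\mathbb E(\max_iW_i)_+^2\le\sigma^2(2\log N+2).$$
The centered average of $M$ independent variables in $[-1,1]$ satisfies the hypothesis with $\sigma^2=1/M$.

**(F3)** We have $\mathsf D_\kappa(N(u,\Sigma)\,\|\,N(u',\Sigma))=\frac\kappa2(u-u')^\top\Sigma^{-1}(u-u')$. Uniform bounds on $\mathsf D_\kappa$ add under adaptive composition and are preserved by post-processing. Every event $E$ satisfies $P(E)\le(e^{\mathsf D_\kappa(P\|P')}P'(E))^{1-1/\kappa}$.

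## B Proof of the fingerprinting lemma

We first extend the recall bound to tests of arbitrary soundness. This is the only use of the tag.

**Lemma B.1.** *Suppose that $\mathrm{Rec}_\xi(\mathcal A)\le m$. For every $\mathcal D$ as in Definition 3.1 and every test $\varphi$ that ignores the tag,*
$$\mathbb E\sum_{i=1}^n\varphi(\hat\theta,Z_i)\le m+ne^A\,\mathbb E\varphi(\hat\theta,Z_0).$$

*Proof.* Let $\xi'=\mathbb E\varphi(\hat\theta,Z_0)$ and $k=\lfloor\xi'/\xi\rfloor+1$. Split $[0,1)$ into $k$ equal intervals. Restricting $\varphi$ to tags in one interval gives a test with false-positive rate $\xi'/k\le\xi$, hence recall at most $m$. So the recall of $\varphi$ is at most $km\le m+(m/\xi)\xi'$. ∎

For the rest of this appendix, expectations include the prior. Let $n_a\sim\mathrm{Bin}(n,K/n)$ be the number of samples with label $a$. Let $J_a$ index those among them whose vector $Y_i$ is nonzero, and put $N_a=|J_a|$.

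The output depends on the parameters only through the sample $S$. Gaussian conjugacy therefore gives
$$U_a\mid(\mu,S,\hat x)\ \sim\ N\left(\frac{\mu_{g(a)}+\sum_{i\in J_a}Y_i}{N_a+1},\ \frac I{N_a+1}\right). \tag{3}$$

**Lemma B.2.** *Under the hypotheses of Lemma 3.2, the expected number of flagged clusters is at most $7BMe^{-K}$.*

*Proof.* The claim is trivial for $K=1$, so assume that $BM\ge me^{14KA}$.

*Faint clusters.* Let $I_a$ indicate that $a$ is faint and flagged. For fixed parameters, consider the test that accuses $(a,y,t)$ when $a\geq 1$, $y\ne0$ and $I_a=1$. Applying Lemma B.1 and averaging over the prior gives
$$\mathbb E\sum_aN_aI_a\le m+Ke^A\,\mathbb E\sum_av_aI_a.$$
Condition on $\mu$, the centers, the coins, $S$ and $\hat x$. These determine $I_a$. The intensity of a faint cluster then has law $\mathrm{Beta}(1+N_a,\,b+n_a-N_a)$, whose mean is at most $(1+N_a)/b$. Since $b=4Ke^A$,
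$$\mathbb E\sum_a\frac{3N_a-1}4\,I_a\le m.$$
We have $(3N_a-1)/4\ge\frac12-\frac34\mathbf 1\{N_a=0\}$. By (3) and (F2), $\Pr(N_a=0,\,X_a>\lambda)\le\xi$. Using $BM\xi\le n\xi\le m/2$, we obtain
$$\mathbb E\sum_aI_a\le2m+\tfrac32BM\xi\le3m. \tag{4}$$

*Full clusters.* Fix $a$. Condition on $\mu$, all centers, all sample labels, and the intensities of the other clusters. Given that $a$ is faint, the event $N_a=n_a$ has probability $\mathbb Ev^{n_a}$, where $v\sim\mathrm{Beta}(1,b)$. Given this event as well, $S$ has the same law as when $a$ is full. The two types are equally likely, so
$$\mathbb EI_a\ge\mathbb E[v^{3K}]\cdot\Pr(a\text{ is full and flagged},\ n_a\le3K).$$
Moreover,
$$\mathbb Ev^{3K}=\prod_{l=1}^{3K}\frac l{b+l}\ge\left(\frac{3K}{e(b+3K)}\right)^{3K}\ge e^{-3K(A+2)},$$
and $\Pr(n_a>3K)\le8^{-K}\,\mathbb E2^{n_a}\le(e/8)^K\le e^{-K}$.

Together with (4), these bounds show that the expected number of flagged clusters is at most
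$$6me^{3K(A+2)}+BMe^{-K}\le6BMe^{-K(11A-6)}+BMe^{-K}.$$
The claim follows because $11A\ge11\log2>7$. ∎

**Proof of Lemma 3.2.** Given the centers, $\mu_g$ is independent of $\hat x$ and has mean $\sum_{a:g(a)=g}U_a/(M+\sigma^{-2})$. Hence
$$\sum_{a:g(a)=g}(U_a-\mu_g)-\sigma^{-2}\mu_g$$
has mean zero given the centers and $\hat x$. Taking its inner product with $\hat x_g$ and summing over $g$ proves the identity.

For the inequality, consider the test that accuses $(a,y,t)$ when $a\ge1$, $y\ne0$ and
$$s^{-1/2}\langle\hat x_{g(a)},\,y-U_a\rangle>\lambda.$$
By (F2), this test is $\xi$-sound for every value of the parameters. Let $\mathcal T$ be the set of clusters that contain an accused training sample. Then $\mathbb E|\mathcal T|\le m\wedge BM$. We split the clusters into three classes.

*Unflagged clusters outside $\mathcal T$.* Their scores sum to at most $BM\lambda$.

*Flagged clusters outside $\mathcal T$.* Define
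$$R_a=X_a-\sum_{i\in J_a}s^{-1/2}\langle\hat x_{g(a)},Y_i-U_a\rangle=s^{-1/2}\Big\langle\hat x_{g(a)},\ (N_a+1)U_a-\mu_{g(a)}-\sum_{i\in J_a}Y_i\Big\rangle.$$
By (3), $\mathbb ER_a^2\le\mathbb E(N_a+1)\le K+1$. For $a\notin\mathcal T$ we have $X_a\le N_a\lambda+|R_a|$. Since $\mathbb EN_a^2\le K^2+K$, the second moment of this upper bound is at most $8K^2\lambda^2$. By Cauchy–Schwarz and Lemma B.2, the expected contribution of this class is at most
$$\sqrt{7BMe^{-K}}\cdot\sqrt{8BM}\,K\lambda\le6BM\lambda,$$
where we used $Ke^{-K/2}\le2/e$.

*Clusters in $\mathcal T$.* For each group $g$, let
$$W_g=\max_{x\in\mathcal X}\ \max_{\mathcal U}\ \frac1{\sqrt{s|\mathcal U|}}\sum_{a\in\mathcal U}\langle x_g,U_a-\mu_g\rangle\ge0,$$
where $\mathcal U$ ranges over nonempty sets of clusters of that group. The maximum over $x_g$ is attained at one of $(2D)^s$ vertices. So $W_g$ is a maximum of at most $(2D)^s2^M$ standard Gaussians, and (F2) gives $\mathbb EW_g^2\le2sL+4M$. By Cauchy–Schwarz,
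$$\mathbb E\sum_{a\in\mathcal T}X_a\le\sqrt{\mathbb E|\mathcal T|}\,\sqrt{B(2sL+4M)}\le\sqrt{2mBsL}+2BM.$$
Adding the three bounds and using $\lambda\ge1$ completes the proof. ∎

## C Proof of the lower bound for the hard problems

Define $\|w\|_*=\max_{x\in\mathcal X}\langle x,w\rangle/(Bs)$. This is the average over blocks of the $\ell_\infty$ norm of $w$. As in Theorem 3.3, let $\mathcal A$ be an $\alpha$-learner and put $\bar\alpha=B^{1/p}D^{1/q}\alpha$.

**Lemma C.1.** *There is a universal $c_0>0$ with the following property. Let $\mu\sim N(0,\sigma^2I)$ with $\sigma=\beta/\sqrt L$. Let $\mathcal D$ be a random distribution, drawn jointly with $\mu$, whose risk has the form*
$$F_{\mathcal D}(\theta)=-\frac\gamma{B^{1/p}D^{1/q}}\cdot\frac{\langle x,G\rangle}{Bs}.$$
*Suppose that $\mathbb E\|G-h\sin\mu\|_*\le\Delta$ for a constant $h\in[1/6,1]$. If $\beta\le c_0$ and $\bar\alpha/\gamma+\Delta\le c_0\beta$, then $\mathbb E\langle\hat x,\mu\rangle\ge c_0\beta Bs$.*

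*Proof.* Accuracy gives $\mathbb E\langle\hat x,G\rangle/(Bs)\ge\mathbb E\|G\|_*-\bar\alpha/\gamma$. From $|\sin u-u|\le|u|^3/6$ and (F1), we get $\mathbb E\|G-h\mu\|_*\le\Delta+C\beta^3$. Therefore
$$\frac{h\,\mathbb E\langle\hat x,\mu\rangle}{Bs}\ge h\,\mathbb E\|\mu\|_*-\frac{\bar\alpha}\gamma-2\Delta-2C\beta^3\ge\left(\frac c6-2c_0-2Cc_0^2\right)\beta.$$
The right side is at least $c_0\beta$ when $c_0$ is small enough. ∎

**Proof of Theorem 3.3, part 1.** Let the label be uniform on $[B]$, and let $y\sim N(\mu_{g(a)},I)$. Lemma C.1 applies with $\gamma=1$, $G=e^{-1/2}\sin\mu$ and $\Delta=0$. Take $\beta=\bar\alpha/c_0$. If $\beta>c_0$, there is nothing to prove.

Otherwise, suppose that group $g$ receives $k_g$ samples. Given the labels, $\mathbb E[\mu_g\mid S]$ is a centered Gaussian whose coordinates have variance at most $k_g\sigma^4$. By (F2) and Jensen's inequality,
$$c_0\beta\le\frac{\mathbb E\langle\hat x,\mu\rangle}{Bs}\le\mathbb E\big\|\mathbb E[\mu\mid S]\big\|_*\le\sigma^2\sqrt{\frac{2Ln}B}=\beta^2\sqrt{\frac{2n}{LB}}.$$
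Thus $\bar\alpha\gtrsim\sqrt{LB/n}$. ∎

**Proof of Theorem 3.3, part 2.**

*Step 1: a bound for given $K$ and $M$.* Let $K,M$ satisfy the hypotheses of Definition 3.1 and Lemma 3.2. Under the clustered prior, the risk has the form in Lemma C.1 with
$$G_g=\frac{e^{-1/2}}M\sum_{a:g(a)=g}v_a\sin U_a.$$
Given $\mu$, each coordinate of $G$ is an average of $M$ independent variables in $[-1,1]$. Also $\mathbb E[G\mid\mu]=h\sin\mu$, where $h=\mathbb E[v_a]/e\ge1/6$. By (F2), we may take $\Delta=\sqrt{2L/M}$.

Set $\beta=(\bar\alpha/\gamma+\Delta)/c_0$. Either $\beta>c_0$, or Lemmas C.1 and 3.2 give
$$c_0\beta Bs\le\frac{\beta^2\sqrt s}L\left(9BM\lambda+\sqrt{2mBsL}\right).$$
Since $LB\le m$, both cases imply $\beta\gtrsim\sqrt{LB/m}\wedge\frac{L\sqrt s}{M\lambda}$. Multiply by $\gamma=KBM/n$ and write $\epsilon=\sqrt{LB/n}$. This gives
$$\bar\alpha+\sqrt{\gamma K}\,\epsilon\ \gtrsim\ \left(\gamma\sqrt{\frac{LB}m}\right)\wedge\frac{KLB\sqrt s}{n\lambda}. \tag{5}$$

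*Step 2: the choice of $K$ and $M$.* Let
$$K=1\vee\left\lfloor\frac{\log(n/m)}{20A}\right\rfloor.$$
Then $\log(1/\xi)=A+\log(n/m)\le41KA$, so $K/\lambda\ge1/(58\tau)$. If $K\ge2$, then $n/m\ge e^{20KA}$. In all cases $K^3\le n/m$.

For $j\in\{1,K\}$, take $M=\lfloor n/(jKB)\rfloor$. This is at least $1$ because $K^2B\le K^2m\le n$. It follows that $1/(2j)\le\gamma\le1/j$. If $K\ge2$, then $BM\ge n/(2K^2)\ge me^{14KA}$, as Lemma 3.2 requires. Thus (5) yields, for a universal $c_1\in(0,1)$,
$$\bar\alpha+\sqrt{K/j}\;\epsilon\ \ge\ c_1\left(\frac1j\sqrt{\frac{LB}m}\wedge\frac{LB\sqrt s}{n\tau}\right). \tag{6}$$

*Step 3: conclusion.* Let $\Phi=\sqrt{LB/m}\wedge\frac{LB\sqrt s}{n\tau}$. If $\sqrt K\epsilon\le c_1\Phi/2$, then (6) with $j=1$ gives $\bar\alpha\ge c_1\Phi/2$. Otherwise,
$$\frac1K\sqrt{\frac{LB}m}=\frac\epsilon K\sqrt{\frac nm}\ge\sqrt K\epsilon>\frac{c_1\Phi}2,$$
and (6) with $j=K$ gives $\bar\alpha+\epsilon\gtrsim\Phi$. Since $\epsilon\le1$, part 1 gives $\bar\alpha\gtrsim\epsilon$. Hence $\bar\alpha\gtrsim\Phi$. ∎

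## D Construction and analysis of the learner

This appendix proves Theorem 3.4. Its notation is independent of Appendices B and C.

### D.1 The regularizer

Work on $\mathcal X=d^{1/p}\Theta$, with the normalized norms $|x|_r=d^{-1/r}\|x\|_r$ and the pairing $[g,x]=\langle g,x\rangle/d$. Every $x\in\mathcal X$ has $|x|_p\le1$ and $|x_j|\le d$.

The function $x\mapsto\min_{u\in\mathcal X}\{f(u,z)+|x-u|_p\}$ is a convex $1$-Lipschitz extension of the loss to $\mathbb R^d$. So the loss has subgradients $g(x,z)$, with respect to $[\cdot,\cdot]$, that satisfy $|g(x,z)|_q\le1$.

Write $\bar t=1+|t|$ and $L=\log(e\Gamma)$. Coordinate $j$ of $x$ is *small* if $\bar x_j<\Gamma$, and *large* otherwise. Define the nonincreasing function
$$w(y)=\frac{y^{p-2}}Q+\frac{y^{p-2}}L\mathbf 1\{y\le2\Gamma\}+\frac\Gamma{(\Gamma+y)^2},\qquad y\ge1.$$
Let $r(0)=0$ and $r'(t)=\int_0^tw(\bar u)\,du$. The regularizer is $R(x)=\frac1d\sum_jr(x_j)$. Its Bregman divergence is
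$$V(u,x)=\frac1d\sum_j\delta(u_j,x_j),\qquad\text{where }\ \delta(a,b)=r(a)-r(b)-r'(b)(a-b)\geq 0.$$

Suppose that $\Psi-\nu R$ is convex and that $x^*$ minimizes $\Psi$ on $\mathcal X$. First-order optimality then gives
$$\Psi(u)\ge\Psi(x^*)+\nu V(u,x^*)\qquad\text{for all }u\in\mathcal X. \tag{7}$$
For a positive vector $y$, Hölder's inequality gives
$$\frac1d\sum_jg_j^2y_j^{2-p}\le|g|_q^2\,|y|_p^{2-p}. \tag{8}$$

**Lemma D.1.** *Let $u,x\in\mathcal X$, and put $\Omega(g)=[g,x-u]-V(u,x)$.*

1. *We have $0\le R(x)\le12$.*
2. *For all $g$, $\Omega(g)\le\frac32Q|g|_q^2$. Consequently $V(u,x)\ge|u-x|_p^2/(6Q)$.*
3. *If $g$ is supported on the small coordinates of $x$, then $\Omega(g)\le\frac92L|g|_q^2$.*
4. *If $g$ is supported on the large coordinates of $x$, then*
$$\Omega(g)\le\frac1d\sum_j\left(\frac{9\bar x_j^2g_j^2}{2\Gamma}+(36dg_j)^4\right).$$

*Proof.* *Part 1.* For $|t|\le d$,
$$\int_1^{\bar t}y^{p-2}dy\le\bar t^{\,p-1}\left(\frac1{p-1}\wedge\log\bar t\right)\le Q\,\bar t^{\,p-1}.$$
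The second term of $w$ integrates over $[1,\bar t\,]$ to at most $\bar t^{\,p-1}\log(2\Gamma)/L$, and the third to at most $1$. So $|r'(t)|\le3\bar t^{\,p-1}$, and $R(x)\le3|\bar x|_p^p\le12$.

*Part 2.* Put $y_j=\bar u_j\vee\bar x_j$, so that $|y|_p\le3$. Monotonicity of $w$ gives $\delta(u_j,x_j)\ge(u_j-x_j)^2y_j^{p-2}/(2Q)$. Completing the square,
$$g_j(x_j-u_j)-\delta(u_j,x_j)\le\tfrac Q2g_j^2y_j^{2-p}.$$
Now apply (8). The lower bound on $V$ follows by optimizing over $g$.

*Part 3.* Let $\bar b<\Gamma$. We claim that every $t$ satisfies
$$|r'(t)-r'(b)|\ge\frac{|t-b|\,(\bar t\vee\bar b)^{p-2}}{3L}.$$
For $\bar t\le2\Gamma$, this follows from the second term of $w$. For $\bar t>2\Gamma$, the bounds $1/Q\ge(p-1)/2$ and $L\ge1$ give
$$|r'(t)-r'(b)|\ge\int_\Gamma^{\bar t}w\ge\frac{(2\Gamma)^{p-1}}{2L}+\frac{\bar t^{\,p-1}-(2\Gamma)^{p-1}}2\ge\frac{\bar t^{\,p-1}}{2L}.$$
Since $|t-b|\le\frac32\bar t$ in this case, the claim follows. Integrating it gives $\delta(a,b)\ge(a-b)^2(\bar a\vee\bar b)^{p-2}/(6L)$. We conclude as in part 2.

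*Part 4.* Let $a=u_j$ and $b=x_j$, with $\bar b\ge\Gamma$. If $|a-b|\le\bar b$, the third term of $w$ gives $\delta(a,b)\ge\Gamma(a-b)^2/(18\bar b^2)$. Hence $g_j(b-a)-\delta(a,b)\le9\bar b^2g_j^2/(2\Gamma)$.

If $|a-b|>\bar b$, then $\delta(a,b)\ge1/18$, because $\delta(\cdot,b)$ increases away from $b$. Hence $g_j(b-a)-\delta(a,b)\le2d|g_j|-1/18\le(36dg_j)^4$. ∎

### D.2 The algorithm

Start at $x^{(0)}=\arg\min_{\mathcal X}R$, and run phases $k=1,\dots,k_*$, where $k_*=\lfloor\log_2n\rfloor$. Phase $k$ uses a fresh batch of $n_k=\lfloor n/2^k\rfloor\ge n/2^{k+1}$ samples, with empirical risk $\hat F_k$. It runs for $T$ steps, with parameters
$$\nu_k=8^k\sqrt{\mathcal E},\qquad\eta=\frac8{\nu_kT},\qquad\pi=\frac m{2^{k+2}T},\qquad\sigma^2=\frac{4dT}{n_k^2\rho}.$$
The product $\eta\sigma^2$ does not depend on $T$. We can therefore fix $T$ so large that $\pi\le1$ and $Q+d^4\eta^2\sigma^4\le T\mathcal E$.

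Set $x_0=x^{(k-1)}$. At step $t=0,\dots,T-1$, let $\hat g_t$ be the sum of three vectors.

1. With probability $\pi$, pick a uniform index $i$ in the batch and take $g(x_t,Z_i)/\pi$, restricted to the small coordinates of $x_t$. Otherwise take zero.
2. Take the batch average of $g(x_t,Z_i)$, restricted to the large coordinates.
3. Take independent noise $N(0,\sigma^2\bar x_{t,j}^{\,p-2})$ on each large coordinate $j$, and zero elsewhere.

Then update
$$x_{t+1}=\arg\min_{x\in\mathcal X}\big\{\eta[\hat g_t,x]+\eta\nu_kV(x,x_0)+V(x,x_t)\big\}.$$
Let $x^{(k)}$ be uniform among $x_1,\dots,x_T$. The final output is $x^{(k_*)}$.

### D.3 The divergence bound

Let $\omega$ consist of the coins and indices in item 1 and the output index of each phase. Let $I(\omega)$ be the set of sample indices picked in item 1. Then $\mathbb E|I(\omega)|\le\sum_km/2^{k+2}\le m/4$.

Fix $\omega$ and change one sample outside $I(\omega)$. Call the sum of items 2 and 3 the *message* of a step. On both datasets, the iterates are the same function of the past messages.

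Given the past, each message is Gaussian on the large coordinates, with the same covariance on both datasets. The means differ only in the phase that contains the changed sample, and there by a vector of $|\cdot|_q$ norm at most $2/n_k$. By (F3), (8) and $|\bar x_t|_p\le2$, each step of that phase has divergence at most
$$\frac\kappa2\cdot\frac{8d}{n_k^2\sigma^2}=\frac{\kappa\rho}T.$$
Composition gives $\mathsf D_\kappa\le\kappa\rho$.

### D.4 The risk bound

Let $G_k=\hat F_k+\nu_kV(\cdot,x^{(k-1)})$, and let $u_k$ be its minimizer on $\mathcal X$. Let $u_0$ minimize the population risk $F$.

*Optimization within a phase.* Condition on the data and the earlier phases. By (7),
$$\eta[\hat g_t,x_t-u_k]+\eta\nu_k\big(V(x_{t+1},x_0)-V(u_k,x_0)+V(u_k,x_{t+1})\big)\le V(u_k,x_t)-V(u_k,x_{t+1})+e_t, \tag{9}$$
where $e_t=\eta[\hat g_t,x_t-x_{t+1}]-V(x_{t+1},x_t)$.

With $(u,x)=(x_{t+1},x_t)$, the term $e_t$ is the average of $\Omega(3\eta g)$ over the three summands $g$ of $\hat g_t$. We apply Lemma D.1: parts 2 and 3 to the first summand, part 2 to the second, and part 4 to the third. The first summand vanishes when $\Gamma=1$. For the noise we use $|\bar x_t|_p^p\le4$ and the bound $3\sigma^4$ on each fourth moment. This gives
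$$\mathbb Ee_t\lesssim\eta^2\left(\mathbf 1\{\Gamma>1\}\frac{Q\wedge L}\pi+Q+\frac{\sigma^2}\Gamma+d^4\eta^2\sigma^4\right)\lesssim\eta^2\,4^kT\mathcal E.$$

Given the past, the mean of $\hat g_t$ is a subgradient of $\hat F_k$ at $x_t$. Also $\sum_{t<T}V(x_{t+1},x_0)\ge\sum_{t<T}V(x_t,x_0)$. Summing (9) therefore yields
$$\eta\sum_{t<T}\mathbb E\big[G_k(x_t)-G_k(u_k)\big]+8\,\mathbb EV(u_k,x^{(k)})\le V(u_k,x^{(k-1)})+\frac{C4^k\mathcal E}{\nu_k^2}.$$
The first sum is nonnegative. Multiplying by $\nu_k$, we obtain
$$\nu_{k+1}\mathbb EV(u_k,x^{(k)})\le\nu_kV(u_k,x^{(k-1)})+C2^{-k}\sqrt{\mathcal E}. \tag{10}$$

*Generalization.* Condition only on the earlier phases. Suppose that replacing one sample of batch $k$ changes $u_k$ to $u_k'$. Adding (7) for the two objectives and using Lemma D.1 gives
$$\frac{\nu_k}{3Q}|u_k-u_k'|_p^2\le\frac2{n_k}|u_k-u_k'|_p.$$
So $u_k$ is uniformly stable with parameter $6Q/(\nu_kn_k)$. Exchanging a batch sample with a fresh one, as in [BE02], shows that $\mathbb E[F(u_k)-\hat F_k(u_k)]\le6Q/(\nu_kn_k)$.

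We have $G_k(u_k)\le G_k(u_{k-1})$, and $u_{k-1}$ is independent of batch $k$. It follows that
$$\mathbb E\big[F(u_k)+\nu_kV(u_k,x^{(k-1)})\big]\le F(u_{k-1})+\nu_kV(u_{k-1},x^{(k-1)})+C2^{-k}\sqrt{\mathcal E}. \tag{11}$$

*Summing over phases.* Put $P_k=\mathbb E[F(u_k)+\nu_{k+1}V(u_k,x^{(k)})]$. By (10) and (11), $P_k\le P_{k-1}+C2^{-k}\sqrt{\mathcal E}$. By (7) applied to $R$, we have $V(u_0,x^{(0)})\le12$, so $P_0\le F(u_0)+96\sqrt{\mathcal E}$.

Finally, the Lipschitz property and Lemma D.1 give $F(x)\le F(u)+\nu V(u,x)+3Q/(2\nu)$ for every $\nu>0$. Since $\nu_{k_*+1}\ge n\sqrt{\mathcal E}$,
$$\mathbb EF(x^{(k_*)})\le P_{k_*}+\frac{3Q}{2n\sqrt{\mathcal E}}\le F(u_0)+C\sqrt{\mathcal E}.$$
This completes the proof of Theorem 3.4. ∎

## E Proofs of the main results

The expression $\tau^2=A^2/(A+\log(n/m))$ is increasing in $A$. Therefore $\tau^2\ge(\log2)^2/\log(2n/m)\ge m/(2n)$, which gives
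$$H\le2d/n. \tag{12}$$

### E.1 Proof of Theorem 2.3

*Lower bound.* Both choices of $D$ below satisfy $D^{1/q}\le e$.

First take $B=s=1$ and $D=\lfloor e^q\wedge d\rfloor$. Then $L\ge Q/2$, and part 1 of Theorem 3.3 gives $\alpha_{\mathsf{tr}}\gtrsim1\wedge\sqrt{Q/n}$.

Next take $B=1$, $D=\lfloor y\rfloor$ and $s=\lfloor d/D\rfloor$, where
$$y=\min\{e^q,\ e^{m-1},\ H\vee1,\ d\}.$$
Then $1\vee\log y\le L\le m$. Put $\ell=\min\{q,m,\log(1+H)\}$. By (12), $\ell\le\log y+\log3\le3L$. Since also $\ell\le H$, we have $L(H\wedge1)\ge\ell/3$. From $s\ge d/(2D)$,
$$\frac{L\sqrt s}{n\tau}\ge L\sqrt{\frac H{2Dm}}\ge\sqrt{\frac{L(H\wedge1)}{2m}}.$$
Part 2 of Theorem 3.3 now gives
$$\alpha_{\mathsf{tr}}\gtrsim\sqrt{\frac\ell m}=1\wedge\sqrt{\frac{q\wedge\log(1+H)}m}.$$
The larger of the two lower bounds is at least a constant times (2).

*Upper bound.* Apply Theorem 3.4 with $\rho=\tau^2/16$ and $\Gamma=H\vee1$. The last term of $\mathcal E$ equals $16(H\wedge1)/m$, so
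$$\mathcal E\lesssim\frac Qn+\frac{q\wedge\log(1+H)}m.$$
The excess risk is also at most $2$. It remains to bound the recall.

Fix a $\xi$-sound tracer. Let $\xi_\omega$ be its false-positive rate given $\omega$, so that $\mathbb E\xi_\omega\le\xi$. For $i\notin I(\omega)$, replace $Z_i$ by a fresh sample in the learner's input. Given $\omega$, the test applied to the new output and $Z_i$ accuses with probability $\xi_\omega$. We apply (F3) for fixed data and $\omega$, and then Jensen's inequality, to obtain
$$\Pr\big(\varphi(\hat\theta,Z_i)=1,\ i\notin I(\omega)\big)\le(e^{\kappa\rho}\xi)^{1-1/\kappa}\le\xi\exp\left(\kappa\rho+\frac{\log(1/\xi)}\kappa\right).$$
Choose $\kappa=4\log(1/\xi)/A\ge4$. The right side becomes $\xi e^{A/2}=(m/n)e^{-A/2}\le m/(\sqrt2\,n)$. The recall is thus at most $m/4+m/\sqrt2<m$. ∎

### E.2 Proof of Corollary 2.4

Every $m\in[1,n]$ is admissible for this $\xi$, and $\frac14\log(1/\xi)\le\tau^2\le\log(1/\xi)$. Put
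$$H_0=\frac{d}{n^2\alpha^2\log(1/\xi)}\in[c^{-2},d],\qquad\ell=q\wedge\log H_0\in[1,Q].$$
Fix a constant $k>0$ and let $m=km^\star=k\ell/\alpha^2$. If $c$ is small and $C$ is large in terms of $k$, then $1\le m\le n$. Moreover $k\ell H_0\le H\le4k\ell H_0$, so $\sqrt{H_0}\le1+H\le H_0^2$ for small $c$.

Hence $q\wedge\log(1+H)\in[\ell/2,2\ell]$, and Theorem 2.3 gives
$$1\wedge\frac\alpha{\sqrt k}\ \lesssim\ \alpha_{\mathsf{tr}}\ \lesssim\ \frac\alpha C+\frac\alpha{\sqrt k}.$$
A sufficiently small $k$ gives $\alpha_{\mathsf{tr}}>\alpha$, and a sufficiently large $k$ gives $\alpha_{\mathsf{tr}}<\alpha$. We fix these two values first and then choose $c$ and $C$. ∎

### E.3 Proof of Theorem 2.5

For $p\le2$, Theorem 2.3 and $H\ge1$ give $\alpha_{\mathsf{tr}}\gtrsim m^{-1/2}$.

For $p>2$, take $D=1$, $B=\lfloor m\rfloor\wedge d$ and $s=\lfloor d/B\rfloor$. By (12), $d\ge n/2$, so $m/2\le B\le m$. Also
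$$\frac{B\sqrt s}{n\tau}\ge\frac{\sqrt{Bd/2}}{n\tau}\ge\frac{\sqrt H}2\ge\frac12.$$
Part 2 of Theorem 3.3 gives $\alpha_{\mathsf{tr}}\gtrsim B^{-1/p}\ge m^{-1/p}$.

In both cases, a small enough $c$ leaves a problem on which every $\alpha$-learner has $\mathrm{Rec}_\xi>m$. ∎

### E.4 Proof of Corollary 2.6

Replacing $Z_i$ by a fresh sample shows that a $(1,\delta)$-DP learner has $\mathrm{Rec}_\xi\le n(e\xi+\delta)$. Take $\xi=\delta$ and $m=4n\delta$. This pair is admissible, and $\tau=\log4/\sqrt{\log(1/\delta)}$. Since $q\wedge\log(1+H)\ge(H\wedge1)/2$, Theorem 2.3 gives
$$\alpha_{\mathsf{tr}}\gtrsim\sqrt{\frac{H\wedge1}m}=\frac1{\sqrt m}\wedge\frac{\sqrt d}{n\tau},$$
which is the claimed bound. ∎
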